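\documentclass[manuscript,sort&compress]{elsarticle}
\usepackage[a4paper,width=16cm,height=25cm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\title{A Short Proof of the Convergence of Learning Dynamics
in a Restless Multiarmed Bandit Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Agents in a restless multiarmed bandit game divide their effort between
searching for a good arm and copying one another.
Nakayama, Nakamura, Hisakado and Mori showed that the best response dynamics
of this game converges to the Nash equilibrium, and that a cooperative variant
converges to the Pareto optimal point.
We give a short, self-contained proof of both results with the same exponents.
The fitness is a constant plus a product of two values of one concave function.
This identifies the Pareto optimal point and reduces the two response functions
to a single formula.
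One linear inequality then gives the uniqueness of the Nash equilibrium and
convergence in both discrete and continuous time.
It also proves the global convergence of the derivative best response dynamics,
for which the earlier evidence was numerical.
\end{abstract}

\maketitle

\section{Introduction}

Copying others is profitable only as long as somebody acquires new information.
This conflict is central to the theory of social learning\cite{Rogers,Rendell},
and the restless multiarmed bandit (rMAB) is a convenient setting in which to
study it\cite{Rendell,MNH}.
For an rMAB with one good arm, Nakayama, Hisakado and Mori\cite{NHM} computed
the fitness of the agents and found a unique Nash equilibrium.
Nakayama, Nakamura, Hisakado and Mori\cite{NNHM} then asked whether learning
agents arrive there. Their main result is that the best response dynamics
converges to the Nash equilibrium from every initial point, and that a
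cooperative dynamics converges likewise to the Pareto optimal point.

The proof in \cite{NNHM} differentiates a quadratic Lyapunov function.
That calculation is brief, but the result rests on three further inputs.
The first is the analysis of the Nash equilibrium in \cite{NHM}.
The second is a pair of slope estimates, one for each response function,
which are read from plots of these functions.
The third is an appendix that locates the Pareto optimal point by examining the
interior, the faces and the vertices of the strategy space.

In this paper, we replace all of this by one factorization,
eq.~\eqref{eq:product}, and one inequality, eq.~\eqref{eq:key}.
The factorization turns the appendix into an application of Jensen's
inequality, and it treats the selfish and the cooperative responses together.
The inequality says that a learning step brings the agents closer to the
equilibrium, even when their learning rates differ.
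Neither the equilibria nor the response functions need to be computed.
Two improvements come from the same inequality: the admissible learning rate of
the discrete best response dynamics rises from order $N^{-3}$ to $2/(N+1)$,
where $N$ is the number of agents, and the derivative best response dynamics
of \cite{NNHM} is shown to converge globally.

The tools come from the theory of games in which payoffs depend on an aggregate.
The stability of such games is a classical subject in Cournot
oligopoly\cite{Hahn,AlNowaihiLevine}, where it is also customary to write
the first-order condition in terms of a player's own action and the
total\cite{Novshek}.
Ghosh\cite{Ghosh2026} has recently proved general convergence theorems for
continuous best response dynamics with constant, player-specific speeds,
taking slope bounds as hypotheses.
The norm that we use is the potential of Ghosh\cite[eq.~(7)]{Ghosh2023},
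who applied it to updates of one player at a time; we apply it to simultaneous
updates. No result of these papers is assumed below.

Section 2 describes the model and states the theorem.
Section 3 derives the factorization and the equilibria, and
section 4 proves convergence. Section 5 contains some closing comments.

\section{Model}

We use the model of \cite{NHM,NNHM}.
There are $N\ge2$ agents and a single good arm.
The strategy of agent $n$ is a number $r_n$, and the strategy space is
$J=[0,1]^N$. At each turn, one agent is drawn uniformly at random.
If agent $n$ is drawn and does not know the good arm, he copies with
probability $r_n$ and searches otherwise.
A search succeeds with probability $q_I>0$.
Copying succeeds with probability $q_O>0$ if somebody knows the good arm,
and fails if nobody does.
The good arm is then replaced with probability $q_C/N\in(0,1)$,
in which case all knowledge is lost. We write
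\begin{equation*}
  a=\frac{q_C}{1-q_C/N},\quad b=a+q_I,\quad d=q_O-q_I,\quad
  \overline r_n=\frac1{N-1}\sum_{k\ne n}r_k .
\end{equation*}

\paragraph{Fitness Function}

The fitness $w_n$ is the steady-state probability that agent $n$ knows the good
arm. Let $\pi$ be the steady-state probability that nobody knows it, and let
$\kappa=q_I\sum_k(1-r_k)$. Stationarity over one turn means that
\begin{align*}
  \pi&=\frac{q_C}{N}+\Bigl(1-\frac{q_C}{N}\Bigr)\Bigl(1-\frac{\kappa}{N}\Bigr)\pi,\\
  w_n&=\Bigl(1-\frac{q_C}{N}\Bigr)
  \Bigl\{w_n+\frac{(1-w_n)(q_I+dr_n)-\pi q_Or_n}{N}\Bigr\}.
\end{align*}
Hence $\pi=a/(a+\kappa)$ and $(b+dr_n)w_n=q_I+dr_n-\pi q_Or_n$.
This is the fitness found in \cite{NHM}. We write it as
$w_n=w(r_n,\overline r_n)$, where
\begin{equation}
  \label{eq:w}
  w(r,\overline r)=\frac{q_I}{b}
  +\frac{ar}{b+dr}\left(\frac db-\frac{q_O}{a+\kappa}\right),\quad
  \kappa=q_I\{N-r-(N-1)\overline r\}.
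\end{equation}
The formula makes sense for $0\le r\le1$ and all $\overline r\le1$.
Following \cite{NNHM}, a Pareto optimal point is a maximum point on $J$ of the
total fitness $I(\vec r)=\sum_nw_n$.

\paragraph{Learning Dynamics}

The best response $\beta_{\rm Nash}(\overline r)$ is the maximum point of
$w(\cdot,\overline r)$ on $[0,1]$.
The cooperative response $\beta_{\rm Pareto}(\overline r)$ is the larger zero
$r$ of $\partial w/\partial r+\partial w/\partial\overline r$, truncated to
$[0,1]$. When $d\le0$, this expression is negative on $[0,1]$, as we shall see,
and $\beta_{\rm Pareto}=0$ is understood.
For either response function $\beta$, the continuous and discrete dynamics are
\begin{align}
  \frac{dr_n}{dt}&=\beta(\overline r_n)-r_n,
  \label{eq:cont}\\
  r_n(t+1)&=r_n(t)+\alpha\{\beta(\overline r_n(t))-r_n(t)\}.
  \label{eq:disc}
\end{align}
For $d>0$, the derivative best response dynamics is
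\begin{equation}
  \label{eq:deriv}
  \frac{dr_n}{dt}=\frac{\partial w}{\partial r}(r_n,[\overline r_n]).
\end{equation}
Here $[\overline r]$ is the truncation of $\overline r$ to $[r_*,r^*]$,
and $r_*$ and $r^*$ are the values of $\overline r\le1$ at which
$\partial w/\partial r$ vanishes for $r=1$ and for $r=0$, respectively.

\paragraph{Statement of the Theorem}

Put $s^{\pm}=\max(\pm s,0)$. For $\vec x\in\mathbb R^N$ with $X=\sum_nx_n$, let
\begin{equation}
  \label{eq:norm}
  \|\vec x\|=\max\Bigl(\sum_nx_n^+,\ \sum_nx_n^-\Bigr)=\sum_nx_n^++X^- .
\end{equation}
This equals $\frac12(\sum_n|x_n|+|X|)$ and is therefore a norm.
The constants of \cite{NNHM} are
\begin{equation*}
  c_{\rm Nash}=\frac12,\quad
  c_{\rm Pareto}=\max\left(\frac1{N+1},\frac1{1+\sqrt{Nq_O/q_I}}\right).
\end{equation*}

\medskip\noindent\textbf{Theorem.}
{\itshape
There are exactly one Nash equilibrium and exactly one Pareto optimal point.
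They have the form $(r_{\rm Nash},\dots,r_{\rm Nash})$ and
$(r_{\rm Pareto},\dots,r_{\rm Pareto})$.
Both $r_{\rm Nash}$ and $r_{\rm Pareto}$ are less than $1$, and each is
positive if and only if $Nd>a+q_O$.
Let $(\beta,\hat r,c)$ be $(\beta_{\rm Nash},r_{\rm Nash},c_{\rm Nash})$ or
$(\beta_{\rm Pareto},r_{\rm Pareto},c_{\rm Pareto})$, and let $x_n=r_n-\hat r$.
For every initial point in $J$, the following solutions remain in $J$ and
converge.
\begin{enumerate}
\item[(i)] The solution of \eqref{eq:cont} satisfies
$\|\vec x(t)\|\le e^{-(1-c)t}\|\vec x(0)\|$.
\item[(ii)] If $0<\alpha\le1/\{1+(N-1)c\}$, the solution of \eqref{eq:disc}
satisfies $\|\vec x(t)\|\le\{1-(1-c)\alpha\}^t\|\vec x(0)\|$.
\item[(iii)] If $d>0$, the solution of \eqref{eq:deriv} converges exponentially
to the Nash equilibrium.
\end{enumerate}}

\medskip
The case $d\le0$ is immediate. In \eqref{eq:w}, the factor $ar/(b+dr)$
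vanishes at $r=0$ and has a positive derivative, while the factor in parentheses
is negative and decreases in $r$ and $\overline r$.
Thus $\partial w/\partial r<0$ and $\partial w/\partial\overline r\le0$.
The origin is then the only Nash equilibrium and the only maximum point of $I$,
both responses vanish, and (i) and (ii) are obvious.
From now on we assume $d>0$.

\section{Nash Equilibrium and Pareto Optimality}

\paragraph{Factorization of the Fitness}

Set
\begin{equation*}
  \epsilon=\frac bd,\quad \theta=\frac{q_I}{q_O}<1,\quad M=N-1-\epsilon,\quad
  z=\theta\{M-r-(N-1)\overline r\}.
\end{equation*}
Then $a+\kappa=q_O(z+\epsilon)$. In particular $z+\epsilon>0$, and
\eqref{eq:w} becomes
\begin{equation}
  \label{eq:product}
  w=\frac{q_I}{b}+\frac ab\,f(r)f(z),\quad f(s)=\frac{s}{s+\epsilon}.
\end{equation}
The variable $z=\theta(M-\sum_kr_k)$ is common to all agents.

\paragraph{Response Functions}

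Let $m=1$ in the Nash case and $m=N$ in the Pareto case.
The derivative that defines the response is, by \eqref{eq:product},
\begin{equation}
  \label{eq:D}
  D(r,\overline r)\equiv\frac{\partial w}{\partial r}
  +\frac{m-1}{N-1}\frac{\partial w}{\partial\overline r}
  =\frac{a\epsilon}{b}\cdot
  \frac{z(z+\epsilon)-m\theta r(r+\epsilon)}{(r+\epsilon)^2(z+\epsilon)^2}.
\end{equation}
For $0\le r\le1$, define $Z=Z(r)\ge0$ by $Z(Z+\epsilon)=m\theta r(r+\epsilon)$,
and put $g(r)=r+Z(r)/\theta$.
The numerator in \eqref{eq:D} is $(z-Z)(z+Z+\epsilon)$, whose second factor is
positive. Therefore,
\begin{equation}
  \label{eq:sign}
  D(r,\overline r)=p(r,\overline r)\{M-(N-1)\overline r-g(r)\},
\end{equation}
where $p$ is continuous and positive. We have $g(0)=0$, and since
$(2Z+\epsilon)^2=\epsilon^2+4m\theta r(r+\epsilon)\le\max(1,m\theta)(2r+\epsilon)^2$,
\begin{equation}
  \label{eq:gprime}
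  g'(r)=1+m\,\frac{2r+\epsilon}{2Z+\epsilon}
  \ge1+\min\bigl(m,\sqrt{m/\theta}\,\bigr)=\frac1c .
\end{equation}
It follows that the response function is given in both cases by
\begin{equation}
  \label{eq:beta}
  g(\beta(\overline r))=\text{the truncation of }M-(N-1)\overline r
  \text{ to }[0,g(1)].
\end{equation}
Indeed, on $[0,1]$, $D$ is positive to the left of the point defined by
\eqref{eq:beta} and negative to its right.
For $m=1$, this point is thus the unique maximum point of $w(\cdot,\overline r)$.
For $m=N$, the numerator in \eqref{eq:D} is a concave quadratic in $r$.
It is nonnegative at $r=-\epsilon$, where $z=\theta(N-1)(1-\overline r)\ge0$.
Its smaller zero is therefore negative, and our point is its larger zero
truncated to $[0,1]$.

Equations \eqref{eq:gprime} and \eqref{eq:beta} give
\begin{equation}
  \label{eq:slope}
  0\le\beta(u)-\beta(v)\le c(N-1)(v-u),\quad u\le v .
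\end{equation}

\paragraph{Nash Equilibrium}

The function $h(r)=M-(N-1)r-g(r)$ is strictly decreasing, with $h(0)=M$ and
$h(1)<0$. Let $\hat r$ be its zero if $M>0$, and let $\hat r=0$ otherwise.
Then $\hat r<1$, and $\beta(\hat r)=\hat r$ by \eqref{eq:beta}.
The condition $M>0$ is the same as $Nd>a+q_O$.
For $m=1$, the point $(\hat r,\dots,\hat r)$ is thus a Nash equilibrium.
Its uniqueness will follow from convergence.

\paragraph{Pareto Optimality}

Summing \eqref{eq:product} over the agents, we obtain
\begin{equation*}
  I(\vec r)=\frac{Nq_I}{b}+\frac ab\,f(z)\sum_nf(r_n).
\end{equation*}
A maximum point $\vec r$ exists by compactness. We claim that its coordinates
are equal. We may assume $\vec r\ne\vec0$. Then $z>0$, because $z<0$ would give
$I(\vec r)<I(\vec0)$ and $z=0$ would give $I(\vec r)<I(\vec r/2)$.
Replacing every $r_n$ by the mean leaves $z$ unchanged.
As $f$ is strictly concave, this increases $I$ unless the $r_n$ are already
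equal, which proves the claim.

On the diagonal, $I=Nw(r,r)$ has derivative $ND(r,r)$ with $m=N$.
By \eqref{eq:sign}, this has the sign of $h(r)$.
Hence $(\hat r,\dots,\hat r)$ with $m=N$ is the only Pareto optimal point.

\section{Optimal Strategies of Agents}

\subsection{Best Response and Cooperative Dynamics}

Let $\vec r\in J$, $x_n=r_n-\hat r$ and $X=\sum_nx_n$.
Suppose that each agent takes one step with his own learning rate
$\alpha_n$, where $0<\alpha\le\alpha_n\le1$.
The new point lies in $J$, and its deviations are
\begin{equation*}
  x_n'=(1-\alpha_n)x_n+\alpha_n\{\beta(\overline r_n)-\beta(\hat r)\}.
\end{equation*}
Since $(N-1)(\hat r-\overline r_n)=x_n-X$, eq.~\eqref{eq:slope} shows that the
term in braces is at most $c(x_n-X)^+\le c(x_n^++X^-)$.
With $\rho=1-(1-c)\alpha$, we therefore have
\begin{equation}
  \label{eq:key}
  (x_n')^+\le\rho\,x_n^++c\,\alpha_nX^- .
\end{equation}
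If $c\sum_n\alpha_n\le\rho$, summation gives
$\sum_n(x_n')^+\le\rho\|\vec x\|$ by \eqref{eq:norm}.
Reversing all signs gives the same bound for $\sum_n(x_n')^-$. Thus,
\begin{equation}
  \label{eq:contraction}
  \|\vec x\,'\|\le\rho\|\vec x\|\quad\text{whenever}\quad c\sum_n\alpha_n\le\rho .
\end{equation}

When every $\alpha_n$ equals $\alpha$, the condition reads
$\alpha\le1/\{1+(N-1)c\}$, and (ii) is proven.
A Nash equilibrium is a fixed point of \eqref{eq:disc} with
$\beta=\beta_{\rm Nash}$, so its uniqueness is proven as well.

For continuous time, consider a solution of
\begin{equation}
  \label{eq:speeds}
  \frac{dr_n}{dt}=\mu_n(t)\{\beta(\overline r_n)-r_n\},\quad \mu_n(t)\ge\mu>0 .
\end{equation}
Fix $t$ and apply \eqref{eq:contraction} with $\alpha_n=\tau\mu_n(t)$ and
$\alpha=\tau\mu$. Its conditions hold for small $\tau>0$, and
$\vec x(t+\tau)=\vec x\,'+o(\tau)$. Hence
\begin{equation*}
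  \|\vec x(t+\tau)\|\le\{1-(1-c)\mu\tau\}\|\vec x(t)\|+o(\tau).
\end{equation*}
The continuous function $e^{(1-c)\mu t}\|\vec x(t)\|$ thus has a nonpositive
upper right derivative everywhere, and so it does not increase:
\begin{equation}
  \label{eq:decay}
  \|\vec x(t)\|\le e^{-(1-c)\mu t}\|\vec x(0)\| .
\end{equation}
The vector field of \eqref{eq:cont} is Lipschitz continuous and nowhere points
out of $J$, so its solutions exist for all $t\ge0$ and stay in $J$.
Taking $\mu_n=\mu=1$ proves (i).

\subsection{Derivative Best Response Dynamics}

Let $m=1$. By \eqref{eq:sign}, $(N-1)r^*=M$ and $(N-1)r_*=M-g(1)$.
Equation \eqref{eq:beta} then says that
$M-(N-1)[\overline r]=g(\beta(\overline r))$, whence
\begin{equation*}
  \frac{\partial w}{\partial r}(r_n,[\overline r_n])
  =p(r_n,[\overline r_n])\{g(\beta(\overline r_n))-g(r_n)\}.
\end{equation*}
This field is also Lipschitz continuous and nowhere points out of $J$.
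By the mean value theorem and $g'\ge2$, eq.~\eqref{eq:deriv} has the form
\eqref{eq:speeds}, with $\mu$ equal to twice the minimum of $p$ on the compact
set $[0,1]\times[r_*,r^*]$.
Now \eqref{eq:decay} gives (iii), and the proof of the theorem is complete.

\section{Concluding Remarks}

We have derived the convergence theorem of \cite{NNHM} directly from the rules
of the game, using the factorization \eqref{eq:product} and the inequality
\eqref{eq:key}. We close with three comments.

First, the lower bound in \eqref{eq:gprime} serves only to give the value of $c$.
Convergence itself needs just $g'>1$ on $[0,1]$, which is visible from the
formula for $g'$.

Second, the exponents agree with those of \cite{NNHM}, where distance is
measured by $V=\frac12\sum_nx_n^2+\frac12X^2$.
The inequality for $V$ stated there also remains available.
By \eqref{eq:slope}, $\beta(\overline r_n)-\hat r=\gamma_n(x_n-X)$ with
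$0\le\gamma_n\le c$, and the calculation of \cite{NNHM} along \eqref{eq:cont} is
$dV/dt=-2V+\sum_n\gamma_n(x_n^2-X^2)\le-2(1-c)V$.
Our proof does not use it.

Third, the sufficient condition given in \cite{NNHM} for the discrete best
response dynamics is $\alpha\le2/[4+N\{N+2+(N+3)^2\}]$, whereas (ii) allows
$\alpha\le2/(N+1)$.
That paper also represents individual updates by replacing $\alpha$ with
$\alpha/N$ in \eqref{eq:disc}.
Since $1/N\le1/\{1+(N-1)c\}$, the resulting system converges for every
$0<\alpha\le1$, in both the selfish and the cooperative case.

\end{document}
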